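\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dm}{\Delta^{\mathrm{max}}}
\newcommand{\one}{\mathds{1}}
\newcommand{\piA}{\tilde{\pi}_{\mathrm{A}}}

\begin{document}

\title{Relax-then-Truncate with Virtual States: A Short Proof of Asymptotic Optimality for On-Demand AoI Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an edge node that serves user requests with updates from $K$ energy harvesting sensors and may command at most $M$ of them per slot. The cost is the on-demand age of information (AoI), capped at $\Dm$. The main theorem of Hatami et al.\ (arXiv:2201.12277) states that randomly truncating an optimal relaxed policy, which treats the sensors independently, is asymptotically optimal when $M/K$ is fixed. Their analysis assumes that the proposed commands are distributed as in the untruncated network. We give a short, complete proof for the policy that has this property: it evaluates the relaxed policy on the \textit{virtual states} of an untruncated network in steady state. Its optimality gap is at most $(\Dm-1)/\sqrt{M+1}$ for every $K$ and all sensor parameters. We also show that the theorem is false in its stated generality if the relaxed policy is evaluated on the \textit{actual states}. Our counterexample has finite but unbounded battery sizes, and we do not settle the actual-state version with uniformly bounded batteries.
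\end{abstract}

\section{Introduction}
An energy harvesting (EH) sensor cannot answer every request with a fresh measurement, and a shared channel carries only a few measurements at a time. Hatami, Leinonen, Chen, Pappas, and Codreanu \cite{hatami} study how to keep the age of information (AoI) seen by requesting users small under both limits. Their \textit{relax-then-truncate} approach first solves the problem in which the budget of $M$ commands need only hold on average. Whenever the resulting relaxed policy proposes more than $M$ sensors, a uniformly random $M$ of them are kept. Their main result \cite[Theorem~3]{hatami} is that the optimality gap vanishes as the number of sensors $K$ grows with $\Gamma=M/K$ fixed. Their proof ends with the bound $\Dm/(\Gamma\sqrt K)$, where $\Dm$ is the AoI cap.

After a truncation, the network is generally no longer in the state that the relaxed policy would have produced. The algorithm therefore has two readings. In the \textit{virtual-state} reading, the relaxed policy continues its own untruncated run, and its commands are truncated before they reach the sensors. In the \textit{actual-state} reading, it is applied to the states of the truncated network. The second is arguably the more natural implementation of \cite[Algorithm~3]{hatami}. The analysis in \cite{hatami}, however, describes the first: it takes all expectations under the relaxed policy and treats the proposals of different sensors as independent. We show that the theorem is true under the first reading and false under the second.

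Our proof rests on one observation. Apart from a finite start-up effect, a sensor's AoI exceeds its virtual AoI only if its \textit{latest virtual update} was truncated. The slot of that update is independent of all the other virtual sensors, so a single second-moment estimate bounds the loss.

\subsection{Contributions}
\begin{itemize}
\item For the virtual-state policy, we prove \cite[Theorem~3]{hatami} with the smaller, non-asymptotic bound $(\Dm-1)/\sqrt{M+1}$. Battery sizes, harvesting rates, and request probabilities are arbitrary. The argument (Appendices~\ref{app:bound} and~\ref{app:opt}) needs no penalized auxiliary policy, central limit theorem, or mixing assumption, and uses no lemma from \cite{hatami}.
\item For the actual-state policy, we give one fixed sequence of sensors, with battery sizes of order $k^2$, along which the lower limit of the gap is at least $1/48$. The model in \cite{hatami} allows this sequence. The example explains our choice of reading and plays no part in the proof of the theorem. Whether the actual-state policy is asymptotically optimal for uniformly bounded batteries is neither proved nor disproved here.
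\end{itemize}

\subsection{Related Work}
The time-average relaxation goes back to Whittle \cite{whittle}. In \cite{tang}, it was combined with random truncation for AoI scheduling under power constraints. In \cite{hatami}, the truncated policy is compared with a penalized relaxed policy, and the penalty is estimated through the Lyapunov central limit theorem and a Gaussian integral. The shortest version of this argument that we know is in \cite{partial}, which treats partial battery knowledge and replaces the limit theorem by a variance bound. We use a variance bound in the same way. Both \cite{hatami} and \cite{partial} take it as clear that the penalty covers the loss from truncation, without accounting for the changes of state caused by earlier truncations. Proposition~\ref{prop:counter} shows that this step can fail for actual states.

Driving a constrained system by independent virtual processes started in steady state is the Follow-the-Virtual-Advice idea of Hong, Xie, Chen, and Wang \cite{hong}. Under unichain and synchronization assumptions, they use Little's law to obtain a gap of order $1/\sqrt K$ times a worst-case expected synchronization time. They also exhibit a restless bandit, unrelated to AoI, on which random tie-breaking with actual states performs poorly. Independent single-arm schedules with random offsets were used earlier for recharging bandits in \cite{recharging}. In \cite{zhang}, a different policy attains the order $1/\sqrt K$ for heterogeneous arms under a mixing assumption. Finally, our estimate \eqref{eq:drop} is an elementary guarantee of the kind studied for contention resolution schemes \cite{cvz,kashaev}. What we add is the comparison at the latest virtual update, which removes any need for the actual and virtual states to synchronize.

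\section{System Model and Problem Formulation}
\subsection{Network Model}
The model is that of \cite{hatami}, with $K$ sensors, $N$ users, and slots $t=1,2,\ldots$. In each slot, user $n$ requests the status of sensor $k$ with probability $p_{k,n}$, and $r_k(t)\le N$ counts the requests for sensor $k$. The sensor harvests $e_k(t)\in\{0,1\}$ units of energy, with mean $\lambda_k\in[0,1]$. All requests and energy arrivals are independent.

Sensor $k$ has battery level $b_k(t)\in\{0,\ldots,B_k\}$ and AoI $\Delta_k(t)\in\{1,\ldots,\Dm\}$, with arbitrary fixed initial values. Its state is $s_k(t)=(r_k(t),b_k(t),\Delta_k(t))$. Having seen the states, the edge node issues commands $a_k(t)\in\{0,1\}$ such that
\begin{equation}\label{eq:budget}
\textstyle\sum_{k=1}^K a_k(t)\le M\quad\text{for all }t,
\end{equation}
where $M\in\{1,\ldots,K\}$. An update is sent when $d_k(t)\triangleq a_k(t)\one_{\{b_k(t)\ge1\}}$ equals one. Writing $x^+=\max\{x,0\}$, the dynamics are
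\begin{align}
b_k(t+1)&=\min\{(b_k(t)-a_k(t))^++e_k(t),\,B_k\},\label{eq:battery}\\
\Delta_k(t+1)&=\min\{(1-d_k(t))\Delta_k(t)+1,\,\Dm\}.\label{eq:age}
\end{align}

\subsection{Problem Formulation}
Sensor $k$ incurs the cost $c_k(t)=r_k(t)\Delta_k(t+1)$, and the average on-demand AoI of a policy $\pi$ is
\[
\bar C_\pi\triangleq\limsup_{T\to\infty}\frac1{NKT}\sum_{t=1}^T\sum_{k=1}^K\E_\pi[c_k(t)].
\]
Let $\pi^\star$ minimize $\bar C_\pi$ subject to \eqref{eq:budget}. We allow randomization and memory. This does not change the optimal value considered in \cite{hatami}, since a finite average-cost Markov decision process has an optimal stationary policy \cite[Theorem~9.1.8]{puterman}.

\section{The Relax-then-Truncate Approach}
\subsection{Relaxed Problem}
The relaxed problem replaces \eqref{eq:budget} by
\begin{equation}\label{eq:relaxed}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{k=1}^K\E[a_k(t)]\le M.
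\end{equation}
Call a relaxed policy $\pi_\R$ \textit{separable} if each $a_k(t)$ is drawn from a fixed distribution determined by $k$ and $s_k(t)$, using independent coins. The optimal relaxed policy $\pi_\R^\star$ of \cite[Section~IV-A]{hatami} has this form, with its mixing coins independent across sensors as the proof of \cite[Lemma~3]{hatami} assumes. As in \cite[Theorem~3]{hatami}, this policy is the given input to the truncation.

Under a separable policy, the pairs $(b_k(t),\Delta_k(t))$ form $K$ independent finite Markov chains. The time average of the distributions of the $k$th chain converges to a stationary distribution $\nu_k$. If the chain starts from $\nu_k$, its expected cost and command probability in every slot equal their long-run averages under $\pi_\R$.

\subsection{Truncation Procedure}
To \textit{truncate} a set $\X(t)$ of proposed sensors, the edge node commands a uniformly random subset of size $\min\{M,|\X(t)|\}$. The remaining members of $\X(t)$ are \textit{dropped}.

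The \textit{virtual-state policy} $\tilde\pi$ runs a copy of the network, whose variables carry hats.
\begin{enumerate}
\item Initially, it draws $(\hat b_k(1),\hat\Delta_k(1))$ from $\nu_k$, independently for each $k$.
\item The copy follows $\pi_\R$ without truncation. It obeys \eqref{eq:battery}--\eqref{eq:age} with the same requests and energy arrivals as the actual network.
\item In slot $t$, the edge node truncates $\X(t)=\{k:\hat a_k(t)=1\}$.
\end{enumerate}
The virtual sensors are independent of one another and of the coins used for truncation. Their average cost is $\bar C_{\pi_\R}$. If $\pi_\R$ satisfies \eqref{eq:relaxed}, then
\begin{equation}\label{eq:mean}
\E|\X(t)|\le M\quad\text{for all }t.
\end{equation}
This policy needs no extra observations. The battery levels reveal $e_k(t)$ unless $b_k(t)-d_k(t)=B_k$. In that case $e_k(t)$ does not affect the actual sensor, so the edge node can substitute its own Bernoulli$(\lambda_k)$ draw without changing the joint law of the two networks.

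The \textit{actual-state policy} $\piA$ instead truncates the set obtained by applying $\pi_\R$ to the actual states $s_k(t)$.

\section{Asymptotic Optimality of the Virtual-State Policy}
We begin with the cost of truncation for a network of any size, and deduce asymptotic optimality from it. We then show that the same statement fails for $\piA$.

\begin{theorem}\label{thm:bound}
For every separable policy $\pi_\R$ satisfying \eqref{eq:relaxed}, the virtual-state policy satisfies
\[
\bar C_{\tilde\pi}\le\bar C_{\pi_\R}+\frac{\Dm-1}{\sqrt{M+1}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $\tilde\pi$ be the virtual-state policy built from a separable optimal relaxed policy $\pi_\R^\star$. For all $K$, $N$, $B_k$, $\lambda_k$, and $p_{k,n}$,
\[
0\le\bar C_{\tilde\pi}-\bar C_{\pi^\star}\le\frac{\Dm-1}{\sqrt{\Gamma K+1}}.
\]
In particular, $\lim_{K\to\infty}(\bar C_{\tilde\pi}-\bar C_{\pi^\star})=0$ for fixed $\Gamma=M/K$ and $\Dm$.
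\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\begin{remark}
If all $\lambda_k<1$, both theorems also hold when the copy starts from the actual initial state. Then $\X(t)$ is exactly the set that $\pi_\R$ would have commanded. To see this, note that a path with no energy arrivals contains at most $B_k$ updates, so $(\hat b_k,\hat\Delta_k)$ is eventually constant along it. Every recurrent class thus contains a self-loop and is aperiodic. Hence $\E|\X(t)|$ converges to a limit of at most $M$, and the bound \eqref{eq:drop} changes only by a term that vanishes as $t\to\infty$.
\end{remark}

\begin{proposition}\label{prop:counter}
Let $N=\Dm=2$, $p_{k,n}=\lambda_k=\Gamma=1/2$, and $B_k=2L_k$ with $L_k=10^7k^2$. The rule
\begin{equation}\label{eq:rule}
a_k=1\iff(r_k=2\text{ and }b_k\ge1)\ \text{ or }\ (r_k=1\text{ and }b_k>L_k)
\end{equation}
is a separable optimal relaxed policy. Along even $K$, the actual-state policy built from it satisfies
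\[
\liminf_{K\to\infty}\,(\bar C_{\piA}-\bar C_{\pi^\star})\ge\frac1{48}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

In this example, a dropped sensor keeps its energy, and stored energy leads to more proposals. The large batteries lose too little energy to clear the congestion. Updates that serve one request then displace updates that would serve two.

\section{Conclusion}
Comparing each sensor with its virtual copy at the latest virtual update shows that relax-then-truncate with virtual states is within $(\Dm-1)/\sqrt{M+1}$ of optimal, for all sensor parameters. With actual states, the gap need not vanish if the battery sizes are unbounded. We leave open the actual-state case with uniformly bounded batteries, for which we know of no complete proof.

\appendices

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
\begin{proof}
Fix a sensor $k$. Call a slot a \textit{failure} if $\hat d_k=a_k=1$ but $b_k=0$ in that slot. Since $a_k\le\hat a_k$, the recursion \eqref{eq:battery} never increases the deficit $(\hat b_k-b_k)^+$, and each failure lowers it by at least one. So there are at most $B_k$ failures in total.

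Fix $t\ge\Dm$. If $\hat\Delta_k(t+1)=\Dm$, then $c_k(t)\le\hat c_k(t)$. Otherwise, let $u=t+1-\hat\Delta_k(t+1)$ be the slot of the latest virtual update. If the actual sensor also updates in slot $u$, then again $c_k(t)\le\hat c_k(t)$. Hence
\begin{equation}\label{eq:compare}
c_k(t)-\hat c_k(t)\le N(\Dm-1)\big(\one_{\{k\text{ is dropped in slot }u\}}+\one_{\{u\text{ is a failure}\}}\big),
\end{equation}
where both indicators are zero if $u$ is undefined. A slot serves as $u$ for fewer than $\Dm$ values of $t$, so the second indicator sums to at most $B_k\Dm$ over all $t$.

For the first indicator, condition on the whole trajectory of virtual sensor $k$. This fixes $u$ and leaves the law of the other virtual sensors unchanged. Thus $Y=\sum_{j\ne k}\hat a_j(u)$ is a sum of independent Bernoulli variables, and $\operatorname{Var}Y\le\E Y\le M$ by \eqref{eq:mean}. By the Cauchy--Schwarz inequality, the conditional probability that $k$ is dropped in slot $u$ is
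\begin{equation}\label{eq:drop}
\E\left[\frac{(Y+1-M)^+}{Y+1}\right]
\le\frac{\E|Y-\E Y+1|}{M+1}
\le\frac{\sqrt{\operatorname{Var}Y+1}}{M+1}
\le\frac1{\sqrt{M+1}}.
\end{equation}
Take expectations in \eqref{eq:compare}, sum over $k$ and $\Dm\le t\le T$, divide by $NKT$, and let $T\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}
The policy $\pi^\star$ satisfies \eqref{eq:relaxed}, and $\tilde\pi$ satisfies \eqref{eq:budget}. Hence $\bar C_{\pi_\R^\star}\le\bar C_{\pi^\star}\le\bar C_{\tilde\pi}$, and Theorem~\ref{thm:bound} with $M=\Gamma K$ gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
Here $r_k$ equals $0,1,2$ with probabilities $\frac14,\frac12,\frac14$, and $c_k=r_k(2-d_k)$. Thus $\bar C=1-G/(2K)$, where $G$ is the long-run mean of $\sum_kr_kd_k$. A prime denotes the value in the next slot.

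\textit{1) The relaxed optimum.}
Consider one sensor and omit $k$. Put $\gamma=(1-\frac34\,3^{-L})^{-1}$ and
\[
m(b)=\begin{cases}
2-\gamma+\frac\gamma2\,3^{1-b},&1\le b\le L+1,\\
\gamma(1-3^{b-2L-1}),&L+1\le b\le2L+1.
\end{cases}
\]
The two formulas agree at $L+1$, and $m(2L+1)=0$. Let $h(b)=\sum_{i=1}^bm(i)$ and
\[
w(b)=\frac{m(b)+m(b+1)}2=\begin{cases}
2-\gamma(1-3^{-b})\in(1,2),&1\le b\le L,\\
\gamma(1-2\cdot3^{b-2L-1})\in(0,1),&L<b\le2L.
\end{cases}
\]
Then
\[
\E[rd+h(b')-h(b)\mid b,r,d]=\tfrac12m(b+1)+d\,(r-w(b)),
\]
where the last term is absent for $b=0$. Rule \eqref{eq:rule} maximizes the right side, and does so uniquely for $b\ge1$. The mean of this maximum over $r$ is $\frac12m(b+1)$ plus $0$, $\frac14(2-w(b))$, or $1-\frac34w(b)$, according as $b=0$, $1\le b\le L$, or $b>L$. In all three cases it equals $1-\gamma/4$. This is the per-sensor Bellman equation with zero Lagrange multiplier.

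By telescoping, no policy has a long-run mean of $rd$ above $1-\gamma/4$, and \eqref{eq:rule} attains this value. Each of its commands spends one unit of energy, so its command rate is at most $1/2$. It is therefore an optimal relaxed policy, with cost $\frac1K\sum_k(\frac12+\frac{\gamma_k}8)\to\frac58$. Theorem~\ref{thm:bound} now gives $\bar C_{\pi^\star}\to\frac58$.

\textit{2) Battery drifts under $\piA$.}
The battery vector $\mathbf b$ is a finite Markov chain. We work under the limit of its time-averaged distributions, which is stationary, and take $K$ large. Put $x_k=b_k-L_k$. Call sensor $k$ \textit{low} if $x_k\le0$ and \textit{high} otherwise. Let $\ell$ count the low sensors, and let $\mathcal E=\{\ell\ge K/8\}$. We will show that $\Pr(\mathcal E)\le1/8$.

Set $\delta_k=\E[e_k-d_k\mid\mathbf b]$. By \eqref{eq:budget}, $\sum_k\delta_k\ge0$. Given $\mathbf b$, the sensors are proposed independently, with probability $3/4$ if high and at most $1/4$ if low. So $\delta_k\ge1/4$ for low sensors, while all high sensors share the value
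\[
\delta=\frac12-\frac34\,\E\left[\frac M{\max\{M,Y+1\}}\,\Big|\,\mathbf b\right],
\]
where $Y$ counts the other proposed sensors. This value is largest when all sensors are high. In that case $|\X|$ is binomial with parameters $K$ and $3/4$, and Hoeffding's inequality gives $K\delta=\E[(M-|\X|)^+]\le Me^{-K/8}$. Thus $\delta\le e^{-K/8}$ in every state.

On $\mathcal E$, the conditional mean of $Y$ is at most $\frac{11}{16}K$ and its conditional variance is at most $K$. Hence $\E[\max\{M,Y+1\}\mid\mathbf b]\le\frac{11}{16}K+1+\sqrt K$. Jensen's inequality then gives $\delta\le\frac12-\frac6{11}+o(1)\le-\frac1{24}$ on $\mathcal E$.

\textit{3) States far from the thresholds.}
Let $S=\sum_k|x_k|$. Since $(x_k')^2\le x_k^2+2x_k(e_k-d_k)+1$, stationarity and Step~2 give
\[
0\le K+2\,\E\sum_kx_k\delta_k\le K+2e^{-K/8}\sum_kL_k-\tfrac1{12}\E[S\one_{\mathcal E}].
\]
As $\sum_kL_k=O(K^3)$, we obtain $\E[S\one_{\mathcal E}]\le24K$ for large $K$. By Markov's inequality,
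\begin{equation}\label{eq:far}
\Pr(\mathcal E,\ S>399K)\le\tfrac{24}{399}<\tfrac1{16}.
\end{equation}

\textit{4) States near the thresholds.}
Define $\psi_k$ on the integers by $\psi_k(0)=0$ and $\psi_k(x+1)-\psi_k(x)=1-x^+/L_k$. Let $Z=\sum_k\psi_k(x_k)$, so that $|Z|\le S$. Since $\psi_k(L_k+1)=\psi_k(L_k)$, we have $\psi_k(x_k')=\psi_k(x_k+e_k-d_k)$ even when the battery overflows. With $\alpha_k=1-x_k^+/L_k\in[0,1]$, it follows that
\[
Z'\ge Z+W-\sigma,\qquad W=\sum_k\alpha_k(e_k-d_k),\qquad\sigma=\sum_k\frac1{L_k}<2\cdot10^{-7}.
\]
Moreover, $\sum_k\alpha_k\delta_k\ge0$. This is immediate if no $\delta_k$ is negative. Otherwise $\delta<0$, and $\alpha_k\delta_k\ge\delta_k$ for every $k$ because low sensors have $\alpha_k=1$.

Let $\xi=\sum_{k\text{ low}}(e_k-\frac12)$. The energy arrivals of a slot are independent of that slot's states and commands, so $\E[W\mid\mathbf b,\xi]=\xi+\sum_k\alpha_k\delta_k\ge\xi$. Choose $f$ whose derivative rises linearly from $0$ to $1$ on $[-400K,400K]$ and is constant on either side. Then $f$ is convex, nondecreasing, and $1$-Lipschitz. Stationarity and Jensen's inequality yield
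\[
\E f(Z)=\E f(Z')\ge\E f(Z+W)-\sigma\ge\E f(Z+\xi)-\sigma.
\]
Given $\mathbf b$, the variable $\xi$ has mean zero and variance $\ell/4$, and $|\xi|\le K/2$. So $\E[f(Z+\xi)-f(Z)\mid\mathbf b]$ is always nonnegative, and it equals $\ell/(6400K)$ when $S\le399K$. Therefore
\begin{equation}\label{eq:near}
\Pr(\mathcal E,\ S\le399K)\le51200\,\sigma<\tfrac1{16}.
\end{equation}

\textit{5) The cost.}
By \eqref{eq:far} and \eqref{eq:near}, $\Pr(\mathcal E)\le1/8$, and so $\E\ell\le K/4$. A high sensor is proposed exactly when $r_k\ge1$, and truncation depends only on the proposed set. Since $\E[r_k\mid r_k\ge1]=\frac43$, such a sensor has $\E[r_kd_k\mid\mathbf b]=\frac43\E[d_k\mid\mathbf b]$. A low sensor has $\E[r_kd_k\mid\mathbf b]=2\E[d_k\mid\mathbf b]\le\frac43\E[d_k\mid\mathbf b]+\frac16$. Summing over the sensors gives
\[
G\le\tfrac43M+\tfrac16\E\ell\le\tfrac{17}{24}K.
\]
Thus $\bar C_{\piA}\ge\frac{31}{48}$ for all large even $K$, whereas $\bar C_{\pi^\star}\to\frac{30}{48}$.
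\end{proof}

\begin{thebibliography}{10}

\bibitem{hatami}
M.~Hatami, M.~Leinonen, Z.~Chen, N.~Pappas, and M.~Codreanu, ``On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors,'' arXiv:2201.12277, 2022.

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{tang}
H.~Tang, J.~Wang, L.~Song, and J.~Song, ``Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels,'' arXiv:1912.05947, 2019.

\bibitem{partial}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``On the age-optimality of relax-then-truncate approach under partial battery knowledge in energy harvesting IoT networks,'' arXiv:2212.05979, 2022.

\bibitem{hong}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2306.00196.

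\bibitem{recharging}
O.~Papadigenopoulos, C.~Caramanis, and S.~Shakkottai, ``Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret,'' arXiv:2205.14790, 2022.

\bibitem{zhang}
X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.

\bibitem{cvz}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Submodular function maximization via the multilinear relaxation and contention resolution schemes,'' \emph{SIAM J. Comput.}, vol.~43, no.~6, pp.~1831--1879, 2014.

\bibitem{kashaev}
D.~Kashaev and R.~Santiago, ``A simple optimal contention resolution scheme for uniform matroids,'' arXiv:2105.11992, 2021.

\bibitem{puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\end{thebibliography}

\end{document}
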